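\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ma}[1]{\mathsf{#1}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Mean and Variance of Random Spanning Forest Estimators via One Missing Edge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pilavc{\i}, Amblard, Barthelm\'e and Tremblay showed that two estimators built on random spanning forests (RSFs) are unbiased for graph Tikhonov regularization, and computed their errors exactly. We prove these results, in full generality, directly from the definition of the forest. The only tool is the conditional law of one erased edge of a random spanning tree. Erasing the first edge of a path shows that the first estimator solves the normal equations on average. Erasing the last edge of the same path produces the second estimator. No determinant, random walk or pairing of forests is needed.
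\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{ata} measured on the vertices of a network can often be denoised by asking neighboring values to be close. On a large graph, this leads to a large linear system, whose solution one may prefer to estimate by sampling.

\medskip
\noindent\textbf{Graph Tikhonov regularization.} Given a signal $\vec{y}$, a graph Laplacian $\ma{L}$ and a diagonal matrix $\ma{Q}$ of nonnegative weights, the regularized signal is $\hat{\vec{x}}=\ma{K}\vec{y}$, with $\ma{K}=(\ma{L}+\ma{Q})^{-1}\ma{Q}$.

\medskip
\noindent\textbf{Random spanning forests.} Pilavc{\i} \textit{et al.}~\cite{PABT}, extending~\cite{PABTconf}, estimate $\hat{\vec{x}}$ from a random rooted forest. Within each tree, they either copy the value of $\vec{y}$ at the root or average $\vec{y}$. Their main result \cite[Props.~1 and~2]{PABT} states that both estimators are unbiased and gives their mean squared errors. Its proof imports two facts from Avena and Gaudilli\`ere~\cite{AG13,AG18}:
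\begin{itemize}
\item[(A)] vertex $i$ has root $j$ with probability $\ma{K}_{ij}$;
\item[(B)] given the partition into trees, the root of each tree is distributed in proportion to the weights in $\ma{Q}$.
\end{itemize}
Fact (A) is equivalent to the unbiasedness of the first estimator, so most of the difficulty lies there.

\medskip
\noindent\textbf{Classical approaches.} Three routes to (A) are well established. The first proves the correctness of Wilson's algorithm~\cite{Wilson} and then studies a killed random walk~\cite{AG13}. The second uses determinants, through the matrix-forest theorem~\cite{CS,CA} or through determinantal point processes~\cite{KL,JABT}. The third views (A) as a case of the Freidlin--Wentzell formula for hitting distributions~\cite{FW}, which has a bijective proof; see Catoni~\cite{Catoni} and Pitman and Tang~\cite[Sec.~2]{PT}.

The proof in~\cite{PT} is the simplest that we know of, and the closest to ours. For a prescribed set of roots, it expands both sides of a harmonicity equation as sums over pairs made of a forest and a vertex. It splits these pairs into two classes and matches the nontrivial class by redirecting one edge, a map which is then shown to be invertible. To reach the result of~\cite{PABT} from there, one must still reduce random roots to prescribed ones, prove (B) by a separate argument, and compute the errors.

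\medskip
\noindent\textbf{Our contributions.} We replace this chain of arguments by a single lemma, which is read off the definition of a random spanning tree and applied at the two ends of one path.
\begin{itemize}
\item At one end, it gives the equation $(\ma{L}+\ma{Q})\E[\tilde{\vec{x}}]=\ma{Q}\vec{y}$ for the first estimator $\tilde{\vec{x}}$. The reduction, the expansion and the matching all disappear.
\item At the other end, it identifies the second estimator as a conditional mean of the first. Thus (A) and (B) have a common proof.
\end{itemize}
The results themselves are those of~\cite{PABT}, and several ingredients have precedents. The edge erased in our first proof is the one redirected in~\cite{Catoni,PT}. Erasing an edge and redrawing it according to the weights is the idea behind the basis-exchange walk~\cite{ALOV}. For the errors we follow two ideas of~\cite{PABT}, namely squaring the signal and viewing the tree average as a projection, but we do not need the matrix computations made there.

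\medskip
\noindent\textbf{Organization of the paper.} Section~\ref{sec:background} defines the forest and proves the lemma. Section~\ref{sec:estimators} proves the main result. Section~\ref{sec:lp} deduces the remaining proposition of~\cite{PABT}, on label propagation, and Section~\ref{sec:conclusion} concludes. The proofs use none of the cited results.

\section{Background on RSFs}
\label{sec:background}

\subsection{Graph theory}
Let $\G$ be an undirected graph on $\V=\{1,\dots,n\}$, with weights $w(i,j)=w(j,i)$ that are positive on edges and zero elsewhere. Its Laplacian acts by
\[
(\ma{L}\vec{z})_i=\sum_{j\in\V}w(i,j)(z_i-z_j).
\]
By the symmetry of $w$, the entries of $\ma{L}\vec{z}$ sum to zero.

Let $\ma{Q}=\diag(q_1,\dots,q_n)$ with $q_i\geq0$. The extended graph $\G_\Gamma$ has one more vertex $\Gamma$, with $w(i,\Gamma)=w(\Gamma,i)=q_i$. As in~\cite{PABT}, the only assumption is that $\G_\Gamma$ is connected; in particular, some $q_i$ may vanish. Then
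\[
\vec{z}^\top(\ma{L}+\ma{Q})\vec{z}=\sum_{i<j}w(i,j)(z_i-z_j)^2+\sum_i q_iz_i^2
\]
is positive for $\vec{z}\neq\vec{0}$, so $\ma{L}+\ma{Q}$ is invertible.

\subsection{Random spanning trees and forests}
Let $T$ be a random spanning tree of $\G_\Gamma$, drawn with probability proportional to the product of its edge weights. Deleting $\Gamma$ from $T$ leaves a spanning forest of $\G$. Each tree of this forest contains exactly one neighbor of $\Gamma$ in $T$, which is its \emph{root}. The resulting rooted forest is the RSF $\Phi_Q$ of~\cite{PABT}:
\[
\Prob(\Phi_Q=\phi)\propto\prod_{i\text{ root of }\phi}q_i\prod_{\{i,j\}\in\phi}w(i,j).
\]
We write $\pi$ for the partition of $\V$ into trees, $\V(i)$ for the part containing $i$, and $r(i)$ for the root of that part. Note that $q_{r(i)}>0$, and that the path of $T$ from $i$ to $\Gamma$ ends with the edge $\{r(i),\Gamma\}$.

\subsection{A useful property of $T$}

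\begin{lemma}
\label{lem:edge}
Fix distinct vertices $a,b$ of $\G_\Gamma$. Let $\{a,J\}$ be the first edge of the path of $T$ from $a$ to $b$. Erase it to obtain $T'$, and let $B$ be the vertex set of the component of $b$ in $T'$. Then $J\in B$, and
\[
\Prob(J=j\mid T')=\frac{w(a,j)}{\sum_{k\in B}w(a,k)},\qquad j\in B.
\]
\end{lemma}
\begin{proof}
The spanning trees that give rise to a given $T'$ are exactly those obtained from it by adding an edge $\{a,j\}$ with $j\in B$. The weight of such a tree is $w(a,j)$ times the weight of $T'$.
\end{proof}

\section{RSF based estimators}
\label{sec:estimators}

Fix $\vec{y}\in\mathbb{R}^n$ and put $\|\vec{z}\|_{\ma{Q}}^2=\vec{z}^\top\ma{Q}\vec{z}$. The minimizer of $\|\vec{y}-\vec{z}\|_{\ma{Q}}^2+\vec{z}^\top\ma{L}\vec{z}$ is $\hat{\vec{x}}=\ma{K}\vec{y}$, the unique solution of the normal equations $(\ma{L}+\ma{Q})\hat{\vec{x}}=\ma{Q}\vec{y}$. Any random vector $\vec{z}$ with mean $\hat{\vec{x}}$ satisfies
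\begin{equation}
\label{eq:var}
\begin{split}
\E\|\hat{\vec{x}}-\vec{z}\|_{\ma{Q}}^2&=\sum_{i\in\V}q_i\Var(z_i)\\
&=\E\|\vec{z}\|_{\ma{Q}}^2-\vec{y}^\top\ma{K}^\top\ma{Q}\ma{K}\vec{y}.
\end{split}
\end{equation}
For each estimator, it is therefore enough to find the mean and the mean squared norm.

\medskip
\noindent\textbf{The first estimator} reads the signal at the root:
\[
\tilde{x}(i)=y_{r(i)}.
\]

\begin{proposition}[{\cite[Prop.~1]{PABT}}]
\label{prop:tilde}
One has $\E[\tilde{\vec{x}}]=\hat{\vec{x}}$ and
\[
\E\|\hat{\vec{x}}-\tilde{\vec{x}}\|_{\ma{Q}}^2=\vec{y}^\top(\ma{Q}-\ma{K}^\top\ma{Q}\ma{K})\vec{y}.
\]
\end{proposition}
\begin{proof}
Fix $i\in\V$ and apply Lemma~\ref{lem:edge} with $(a,b)=(i,\Gamma)$. Put $v_j=\tilde{x}(j)$ for $j\in\V$ and $v_\Gamma=y_i$, so that $v_i=v_J$. For $j\in B$, the path from $j$ to $\Gamma$ lies in $T'$, so $T'$ determines $v_j$. By the lemma, $\E[v_i\mid T']$ is the average of these $v_j$ with weights $w(i,j)$. In other words,
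\[
\E\Big[\sum_{j\in B}w(i,j)(v_i-v_j)\Bigm|T'\Big]=0.
\]
A vertex $j\notin B$ reaches $\Gamma$ through $i$, so it has $v_j=v_i$. The sum may thus be extended to all of $\V\cup\{\Gamma\}$, and it then equals $(\ma{L}\tilde{\vec{x}})_i+q_i(\tilde{x}(i)-y_i)$. Taking expectations, for each $i$, gives
\begin{equation}
\label{eq:normal}
(\ma{L}+\ma{Q})\,\E[\tilde{\vec{x}}]=\ma{Q}\vec{y},
\end{equation}
that is, $\E[\tilde{\vec{x}}]=\hat{\vec{x}}$.

Adding the rows of Eq.~\eqref{eq:normal} cancels $\ma{L}$ and leaves $\sum_iq_i\E[y_{r(i)}]=\sum_iq_iy_i$. This holds for every signal. For the signal with entries $y_i^2$, it reads $\E\|\tilde{\vec{x}}\|_{\ma{Q}}^2=\vec{y}^\top\ma{Q}\vec{y}$, and Eq.~\eqref{eq:var} gives the error.
\end{proof}

\noindent\textbf{The second estimator} averages the signal over the tree:
\[
\bar{x}(i)=\frac{\sum_{j\in\V(i)}q_jy_j}{\sum_{j\in\V(i)}q_j}.
\]

\begin{proposition}[{\cite[Prop.~2]{PABT}}]
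\label{prop:bar}
One has $\bar{\vec{x}}=\E[\tilde{\vec{x}}\mid\pi]$, $\E[\bar{\vec{x}}]=\hat{\vec{x}}$ and
\[
\E\|\hat{\vec{x}}-\bar{\vec{x}}\|_{\ma{Q}}^2=\vec{y}^\top(\ma{Q}\ma{K}-\ma{K}^\top\ma{Q}\ma{K})\vec{y}.
\]
\end{proposition}
\begin{proof}
Fix $i\in\V$ and apply Lemma~\ref{lem:edge} with $(a,b)=(\Gamma,i)$. Now $J=r(i)$ and $B=\V(i)$, so the lemma says that $\E[\tilde{x}(i)\mid T']=\bar{x}(i)$. Since $T'$ determines $\pi$, which determines $\bar{x}(i)$, we get $\E[\tilde{\vec{x}}\mid\pi]=\bar{\vec{x}}$ and hence $\E[\bar{\vec{x}}]=\hat{\vec{x}}$.

On each tree, $\bar{\vec{x}}$ is constant and the numbers $q_j(\bar{x}(j)-y_j)$ sum to zero. Therefore $\|\bar{\vec{x}}\|_{\ma{Q}}^2=\vec{y}^\top\ma{Q}\bar{\vec{x}}$. This has mean $\vec{y}^\top\ma{Q}\ma{K}\vec{y}$, and Eq.~\eqref{eq:var} gives the error.
\end{proof}

\noindent\textbf{A remark.} The proof of the main result is now complete. Taking for $\vec{y}$ the indicator of a vertex in Propositions~\ref{prop:tilde} and~\ref{prop:bar} returns facts (A) and (B), respectively.

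\section{RSF estimators for label propagation}
\label{sec:lp}

Suppose that $\G$ is connected and that $\vec{y}$ is trusted on a nonempty set $\ell\subset\V$. Let $u=\V\setminus\ell$. Label propagation~\cite{ZG} computes the harmonic extension $\vec{f}$, given in block notation by
\[
\vec{f}_\ell=\vec{y}_\ell,\qquad
\vec{f}_u=-(\ma{L}_{u|u})^{-1}\ma{L}_{u|\ell}\,\vec{y}_\ell.
\]
The inverse exists because $\vec{z}^\top\ma{L}\vec{z}>0$ for every nonzero $\vec{z}$ that vanishes on $\ell$.

\begin{proposition}[{\cite[Prop.~3]{PABT}}]
Let $q_i=\alpha>0$ on $\ell$ and $q_i=0$ on $u$. Then $\E[\tilde{\vec{x}}]\to\vec{f}$ as $\alpha\to\infty$.
\end{proposition}
\begin{proof}
For $\vec{m}=\E[\tilde{\vec{x}}]$, Eq.~\eqref{eq:normal} reads
\[
\vec{m}_\ell=\vec{y}_\ell-\alpha^{-1}(\ma{L}\vec{m})_\ell,\qquad
\vec{m}_u=-(\ma{L}_{u|u})^{-1}\ma{L}_{u|\ell}\,\vec{m}_\ell.
\]
Each entry of $\vec{m}$ is an average of entries of $\vec{y}$, so $\ma{L}\vec{m}$ stays bounded. Hence $\vec{m}_\ell\to\vec{f}_\ell$, and then $\vec{m}_u\to\vec{f}_u$.
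\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The means and errors of both RSF estimators follow from the law of one missing edge, taken at either end of the path from a vertex to $\Gamma$. The normal equations appear because the neighbors to which a vertex cannot be reattached already carry its value, and so contribute nothing to the Laplacian. Wilson's algorithm remains the practical way to sample the forest, but the statistical analysis of the estimators does not depend on it.

\begin{thebibliography}{99}

\bibitem{PABT}
Y.~Y. Pilavc{\i}, P.-O. Amblard, S.~Barthelm\'e, and N.~Tremblay, ``Graph Tikhonov regularization and interpolation via random spanning forests,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, vol.~7, pp. 359--374, 2021, arXiv:2011.10450.

\bibitem{PABTconf}
Y.~Y. Pilavc{\i}, P.-O. Amblard, S.~Barthelm\'e, and N.~Tremblay, ``Smoothing graph signals via random spanning forests,'' in \emph{Proc. IEEE ICASSP}, 2020, pp. 5630--5634.

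\bibitem{AG13}
L.~Avena and A.~Gaudilli\`ere, ``Random spanning forests, Markov matrix spectra and well distributed points,'' arXiv:1310.1723, 2013.

\bibitem{AG18}
L.~Avena and A.~Gaudilli\`ere, ``Two applications of random spanning forests,'' \emph{J. Theoret. Probab.}, vol.~31, no.~4, pp. 1975--2004, 2018.

\bibitem{Wilson}
D.~B. Wilson, ``Generating random spanning trees more quickly than the cover time,'' in \emph{Proc. ACM STOC}, 1996, pp. 296--303.

\bibitem{CS}
P.~Chebotarev and E.~Shamis, ``The matrix-forest theorem and measuring relations in small social groups,'' \emph{Autom. Remote Control}, vol.~58, no.~9, pp. 1505--1514, 1997.

\bibitem{CA}
P.~Chebotarev and R.~Agaev, ``Forest matrices around the Laplacian matrix,'' \emph{Linear Algebra Appl.}, vol. 356, pp. 253--274, 2002.

\bibitem{KL}
A.~Kassel and T.~L\'evy, ``On the mean projection theorem for determinantal point processes,'' arXiv:2203.04628, 2022.

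\bibitem{JABT}
H.~Jaquard, P.-O. Amblard, S.~Barthelm\'e, and N.~Tremblay, ``Random multi-type spanning forests for synchronization on sparse graphs,'' arXiv:2403.19300, 2024.

\bibitem{FW}
M.~I. Freidlin and A.~D. Wentzell, \emph{Random Perturbations of Dynamical Systems}. Springer, 1984, ch.~6.

\bibitem{Catoni}
O.~Catoni, ``Simulated annealing algorithms and Markov chains with rare transitions,'' in \emph{S\'eminaire de Probabilit\'es XXXIII}, Lecture Notes in Math., vol. 1709. Springer, 1999, pp. 69--119.

\bibitem{PT}
J.~Pitman and W.~Tang, ``Tree formulas, mean first passage times and Kemeny's constant of a Markov chain,'' \emph{Bernoulli}, vol.~24, no.~3, pp. 1942--1972, 2018.

\bibitem{ALOV}
N.~Anari, K.~Liu, S.~Oveis~Gharan, and C.~Vinzant, ``Log-concave polynomials II: High-dimensional walks and an FPRAS for counting bases of a matroid,'' in \emph{Proc. ACM STOC}, 2019, pp. 1--12.

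\bibitem{ZG}
X.~Zhu and Z.~Ghahramani, ``Learning from labeled and unlabeled data with label propagation,'' Carnegie Mellon University, Tech. Rep. CMU-CALD-02-107, 2002.

\end{thebibliography}

\end{document}
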